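# Convergence Rate of the Continuous Time Quantum Consensus over Hypergraphs with Large Hyperedges

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quantum consensus algorithm, a network of $N$ qudits is driven to a permutation invariant state by local operations. When these operations are pairwise swaps, the convergence rate is known to equal that of the classical consensus on the same graph. We study networks in which a whole group of qudits, called a hyperedge, is symmetrized at once. We prove that there is an absolute constant $b_0$ such that the quantum and classical rates coincide on every weighted hypergraph whose hyperedges all contain at least $b_0$ qudits. Apart from this condition, the sizes, overlaps and weights of the hyperedges are arbitrary. This proves Caputo's hypergraph generalization of Aldous' spectral gap conjecture for all such hypergraphs. For these networks the rate is independent of the qudit dimension $d$, and its optimization is a semidefinite program of size $N$.

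## 1 Introduction

A network of agents reaches consensus when local interactions bring all of them to a common state. For quantum networks, Mazzarella, Sarlette and Ticozzi [2] formulated consensus as symmetrization under permutations of the subsystems. Shi, Dong, Petersen and Johansson [4] related the continuous time dynamics to classical consensus on a family of induced graphs.

Jafarizadeh [1] indexed the induced graphs by the partitions of $N$. Using the theorem of Caputo, Liggett and Richthammer [5], he showed that all nontrivial induced graphs have the same spectral gap. Hence, for pairwise swaps, the convergence rate is the algebraic connectivity of the network, whatever the value of $d$.

Interactions among more than two subsystems were already allowed in [3]. If each interaction symmetrizes a hyperedge, the corresponding statement is a conjecture of Caputo [6, Conjecture 1.7], [8, Conjecture 1.2]. Bristiel and Caputo [6] proved it when the weight of a subset depends only on its size. Alon, Kozma and Puder [7] proved it for certain structured families of hypergraphs by generalizing the octopus inequality of [5]. The recent results of Caputo, Quattropani and Sau [9] on stochastic exchange models do not cover it, as those authors point out.

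In this paper we prove the conjecture whenever all hyperedges have size at least an absolute constant $b_0$. The hyperedges may have any sizes from $b_0$ to $N$, and they may be nested or overlap in any way. The result does not cover hypergraphs containing smaller hyperedges. It therefore complements the pairwise theorem of [1, 5] without containing it, and it does not settle the full conjecture. The constant $b_0$ produced by the proof is large and we have not optimized it.

The proof does not use the octopus inequality. For partitions with at least three boxes below the first row, we evaluate an eigenvector at a product state of largest overlap. The balance condition at this state is of the kind studied by Kempf and Ness [12]. The partition $(N-2,2)$ is harder, because its least eigenvalue can be arbitrarily close to the classical gap. There we compare with two independent particles, a standard step (see [10, Lemma 5.2] for graphs). We control the interaction with Schur's product theorem and a dyadic decomposition modelled on Bony's paraproduct [13].

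Section 2 collects preliminaries and Section 3 describes classical consensus over a hypergraph. Section 4 states and proves the main theorem, using estimates established in the appendices. Section 5 treats the optimization of the weights.

## 2 Preliminaries

### 2.1 Hypergraphs

A weighted hypergraph on $\{1,\dots,N\}$ is a family of subsets $B$, the hyperedges, with weights $w_B\ge0$. We write $b=|B|$. Let $Q=Q_B$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are supported in $B$ and have sum zero. Then

$$|Qh|^2=\frac1b\sum_{i<j,\ i,j\in B}(h_i-h_j)^2. \tag{1}$$

The symbol $\sum w$ denotes a weighted sum over hyperedges. Inside such a sum, $b$, $Q$ and similar symbols refer to the hyperedge being summed over.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{op}$ for the operator norm. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

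### 2.2 Symmetric Group and Specht Modules

The irreducible representations $S^n$ of $S_N$ are indexed by the partitions $n=(n_1,\dots,n_K)$ of $N$. We put $k=N-n_1$. By Schur–Weyl duality [14], $S^n$ is the space of multilinear forms $p(\psi_1,\dots,\psi_N)$ on $\mathbb C^K$ such that

$$p(g\psi_1,\dots,g\psi_N)=\prod_a g_{aa}^{n_a}\;p(\psi_1,\dots,\psi_N) \tag{2}$$

for every invertible lower triangular matrix $g$. Permutations act on the arguments.

Let $P_B=\frac1{b!}\sum_{\pi\in S_B}\pi$, where $S_B$ is the group of permutations of $B$. It acts as an orthogonal projection in every unitary representation.

### 2.3 Two Classical Theorems

*Banach's theorem* [11]: a symmetric multilinear form on a complex Hilbert space has the same supremum in modulus over tuples of unit vectors as over tuples of equal unit vectors.

*Schur's product theorem* [15]: the entrywise product $A\circ A'$ of two positive semidefinite matrices is positive semidefinite.

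## 3 Classical Continuous Time Consensus

In the classical algorithm, the agents in $B$ average their states at rate $w_B$. The mean state obeys $\dot x=-Lx$, where $L=\sum wQ$. This is the Laplacian of the graph with edge weights $\sum_{B\ni i,j}w_B/|B|$. The convergence rate is its second smallest eigenvalue $\lambda=\lambda_2(L)$. With $I_0=I-\mathbf 1\mathbf 1^T/N$, we have

$$\tilde L:=L-\lambda I_0\succeq0. \tag{3}$$

## 4 Continuous Time Quantum Consensus

### 4.1 Lindblad Master Equation

Consider $N$ qudits of dimension $d\ge2$, and let $U_\pi$ be the unitary that permutes them according to $\pi$. The density matrix evolves by

$$\frac{d\rho}{dt}=\sum_B w_B\Big(\frac1{b!}\sum_{\pi\in S_B}U_\pi\rho U_\pi^\dagger-\rho\Big). \tag{4}$$

For hyperedges of size two this is the master equation of [1, 4], with the weights halved. The consensus state is $\rho^*=\frac1{N!}\sum_{\pi\in S_N}U_\pi\rho(0)U_\pi^\dagger$. Equation (4) reads $\dot\rho=-\mathcal L\rho$, where

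$$\mathcal L=\sum w\,(1-P_B).$$

**Theorem 1.** *There is an absolute constant $b_0$ with the following property. If every hyperedge has at least $b_0$ vertices, then for every partition $n\ne(N)$ all eigenvalues of $\mathcal L$ on $S^n$ are at least $\lambda_2(L)$.*

On $S^{(N-1,1)}=\mathbf 1^\perp$ the operator $\mathcal L$ is $L$, so the bound is attained. This settles $k=1$. The cases $k\ge3$ and $k=2$ are proved in Sections 4.2 and 4.3.

**Corollary 2.** *Under the hypothesis of Theorem 1, the second smallest eigenvalue of $\mathcal L$ equals $\lambda_2(L)$ on every induced graph with $n\neq(N)$, that is, on every nontrivial Young permutation module. For every $d\ge2$, the solution of (4) satisfies*

$$\|\rho(t)-\rho^*\|\le e^{-\lambda_2(L)t}\|\rho(0)-\rho^*\|,$$

*and this rate cannot be improved.*

*Proof.* By Young's rule, each of these modules contains $S^{(N)}$ once and also contains $S^{(N-1,1)}$. The matrix $\rho(0)-\rho^*$ has no invariant component, so Theorem 1 gives the inequality. Equality holds for $\rho(0)=d^{-N}I+\varepsilon\sum_i z_i\sigma_i$. Here $z\perp\mathbf 1$ is an eigenvector for $\lambda_2(L)$, $\sigma_i$ is a fixed traceless Hermitian matrix acting on qudit $i$, and $\varepsilon$ is small. ∎

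**Example.** Take $M\ge3$ disjoint groups of $\alpha$ qudits, and give weight one to each union of two groups. Then $\lambda=M/2$. The centered indicator that two particles lie in the same group belongs to $S^{(N-2,2)}$, and its eigenvalue is $(M\alpha-1)/(2\alpha-1)$. This tends to $\lambda$ as $\alpha\to\infty$. So no constant factor can be lost in the case $k=2$.

### 4.2 Partitions with $k\ge3$

Let $p\in S^n$ be an eigenvector of $\mathcal L$ with eigenvalue $\mu$. Normalize it so that the maximum of $|p|$ over unit vectors is $1$, attained at $\psi=(\psi_1,\dots,\psi_N)$ with $p(\psi)=1$. Then

$$\mu=\sum w\,\big(1-\operatorname{Re}(P_Bp)(\psi)\big). \tag{5}$$

Put $\rho_i=\psi_i\psi_i^*$. By (2), $\prod_a|g_{aa}|^{2n_a}\le\prod_i|g\psi_i|^2$ for lower triangular $g$, with equality at $g=I$. Differentiating at $g=I$ gives

$$\sum_i\rho_i=\operatorname{diag}(n_1,\dots,n_K).$$

Let $x_i=\rho_i-\frac1N\sum_j\rho_j$ and $V=\sum_i\|x_i\|^2=N-\frac1N\sum_an_a^2$. Then

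$$\max\{k,\ 2k(1-k/N)\}\le V\le2k. \tag{6}$$

For a hyperedge $B$, let $\bar\rho_B=\frac1b\sum_{i\in B}\rho_i$, $V_B=\sum_{i\in B}\|\rho_i-\bar\rho_B\|^2$ and $y=1-V_B/V$. Applying (3) to each matrix entry of the $x_i$ gives $\sum wV_B\ge\lambda V$. By (5), the inequality $\mu\ge\lambda$ follows from the next statement.

**Proposition 3.** *If $k\ge3$ and $b$ exceeds an absolute constant, then $|(P_Bp)(\psi)|\le y$.*

*Proof.* If $b=N$ both sides vanish, so assume $\gamma=1-b/N>0$.

Write vectors of $\mathbb C^K$ as $(s,\xi)\in\mathbb C\oplus\mathbb C^{K-1}$. By (2), $p$ is homogeneous of degree $k$ in the $\xi_i$, and it is invariant under $\xi_i\mapsto\xi_i+s_ic$ for each fixed $c$. Hence $|p|^2\le t^{-2k}\prod_i(|s_i|^2+t^2|\xi_i|^2)$ for arbitrary arguments and $t>0$. Put $\kappa=\sum_i|\xi_i|^2$ and choose $t^2=k/\kappa$. This gives

$$|p|^2\le(e\kappa/k)^k\quad\text{if all }|s_i|\le1, \tag{7}$$

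$$|p|^2\le(\kappa/k)^ke^{k-\kappa}\quad\text{for unit vectors}. \tag{8}$$

We apply Lemma A of Appendix A to $P_Bp$, with the arguments outside $B$ fixed at $\psi_i$. This is a symmetric $b$-linear form of norm at most one.

*Case 1: $y\le y_0$, for a small absolute constant $y_0\le1/24$.* Write $\psi_i=(s_i,\xi_i)$. We have

$$\sum_{i\notin B}\|x_i\|^2+\frac1b\Big\|\sum_{i\in B}x_i\Big\|^2=yV\le2yk.$$

Moreover $\|x_i\|\ge\psi_i^*x_i\psi_i\ge k/N$, and $\sqrt2|\xi_i|=\|\rho_i-e_1e_1^*\|\le\|x_i\|+\sqrt2k/N$. So $|\xi_i|^2\le3\|x_i\|^2$, and

$$\sum_{i\notin B}|\xi_i|^2\le6yk,\qquad k\gamma/N\le2y.$$

Since $\sum_ix_i=0$, we also have $\|\sum_{i\in B}x_i\|^2\le\min(b,N-b)\,2yk\le4b\gamma yk$. The vector $m=\sum_{i\in B}\bar s_i\xi_i$ is an off-diagonal block of this sum, so

$$|m|^2\le4b\gamma yk,\qquad k\gamma/b\le8y. \tag{9}$$

The second inequality in (9) is clear if $b\ge N/4$. If $b<N/4$, the $(1,1)$ entry of $\sum_{i\in B}x_i$ is at most $k/4-k+6yk\le-k/2$. Then $k^2/4\le2byk$, which gives the inequality again.

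Use Lemma A with $\phi=e_1$, so that $v\le k$. The function $G(\zeta)$ is the value of $p$ when all arguments in $B$ equal $(1,\zeta)$, and it has degree at most $k$. Translate by $c=-(b/N)\zeta$. The resulting arguments satisfy $\kappa\le12yk+2b\gamma|\zeta|^2$.

Define $R$ by $b\gamma R^2=\Lambda yk$, where $\Lambda\geq1$ is a constant. By (7) and Cauchy's estimate, $\|G_r\|\le R^{-r}(C\Lambda y)^{k/2}$. By (9), for $r\le k$,

$$\frac{rv+|m|^2}{b^2R^2}\le\frac{12}\Lambda.$$

For a large absolute $\Lambda$, (A.1) therefore gives $|(P_Bp)(\psi)|\le2(Cy)^{k/2}$. Since $k\ge3$, this is at most $y$ when $y_0$ is small enough. We fix such a $y_0$.

*Case 2: $y>y_0$.* Use Lemma A with $\phi$ a top eigenvector of $\bar\rho_B$. Then $m=0$ and $v=b(1-\|\bar\rho_B\|_{op})$. From $V_B=b(1-\operatorname{tr}\bar\rho_B^2)$ we get $v\le V_B\le2v$.

By Lemma A(c), there is an absolute $v_0$ such that $v\ge v_0$ implies $|(P_Bp)(\psi)|\le y_0$ for large $b$. So assume $v\le v_0$. Lemma A(b) gives

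$$|(P_Bp)(\psi)|\le e^{-v/2}|G(0)|+Cv/\sqrt b. \tag{10}$$

Choose $c_0>0$ with $e^{-v/2}\le1-c_0v$ on $[0,v_0]$, and put $k_0=4/c_0$. If $k\ge k_0$ and $b$ is large, (10) is at most $1-2v/k$. By (6), this is at most $y$.

It remains to treat $3\le k<k_0$. Put $\omega=1-|\phi_1|^2$. The matrix $\sum_{i\in B}\rho_i-(b-v)\phi\phi^*$ is positive semidefinite, is supported on $\phi^\perp$ and has trace $v$. Its $(1,1)$ entry is thus at most $v\omega$, and

$$k\ge\sum_{i\in B}|\xi_i|^2\ge(b-v)\omega+v(1-\omega).$$

Hence $\omega\le k_0/(b-v_0)$. Also, replacing each $\psi_i$ with $i\in B$ by $\phi$ leaves $\kappa\le k(1-s)$, where $s=v(1-2\omega)/k$. The right side of (8) increases with $\kappa$ on $[0,k]$, so

$$e^{-v/2}|G(0)|\le(1-s)^{k/2}\le(1-s)^{3/2}.$$

By (6), $1-y\le v/(k(1-k/N))$ and $v\le2k_0(1-y)$. Writing $o(1)$ for quantities that tend to zero uniformly as $b\to\infty$, we obtain $s\ge(1-o(1))(1-y)$. Then (10) gives

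$$|(P_Bp)(\psi)|\le y^{3/2}+o(1)(1-y).$$

Since $y-y^{3/2}\ge y_0(1-y)/2$, the proof is complete. ∎

### 4.3 Partitions with $k=2$

Call a real $N\times N$ matrix $X$ *centered* if $X=I_0XI_0$. Permutations act on centered matrices by conjugation. For a hyperedge $B$ and a vector $h\in\mathbb R^N$, put

$$\Pi=I_0-Q,\qquad u=b^{-1/2}I_0\mathbf 1_B,\qquad \delta=\frac1b-\frac1N,\qquad \Delta(h)=I_0\operatorname{diag}(h)I_0.$$

Direct computation gives

$$|u|^2=b\delta,\qquad \Pi u=u,\qquad Q=\Delta(\mathbf 1_B)-uu^T,\qquad Q\Delta(h)\Pi=b^{-1/2}(Qh)u^T. \tag{11}$$

The module $S^{(N-2,1,1)}$ consists of the centered antisymmetric matrices. On it $P_BA=\Pi A\Pi$, so $\langle A,(1-P_B)A\rangle\ge\|QA\|^2$. Theorem 1 for this partition follows from (3).

The module $S^{(N-2,2)}$ consists of the centered symmetric matrices with zero diagonal. Every centered symmetric matrix has an equivariant orthogonal decomposition

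$$A=F(A)+\Delta(\eta(A)),\qquad \eta(A)_i=\frac{N}{N-2}A_{ii}-\frac{\operatorname{tr}A}{(N-1)(N-2)}, \tag{12}$$

where $F(A)$ has zero diagonal. By Schur's lemma,

$$P_BA=\Pi A\Pi+\frac{\operatorname{tr}(QA)}{b-1}\,Q. \tag{13}$$

The first term in (13) describes two independent particles. Accordingly, define the self-adjoint operator

$$\mathcal AA=\sum w\,(A-\Pi A\Pi)-\lambda A.$$

For centered $X$, define the nonnegative quantities

$$\mathcal N(X)=\operatorname{tr}(X\tilde LX^T),\qquad \mathcal S(X)=\sum w\,\|[Q,X]\|^2,\qquad \mathcal M(X)=\sum w\,\delta\,\|XQ\|^2.$$

For centered symmetric $A$, put

$$\mathcal E(A)=\langle A,\mathcal AA\rangle=\mathcal N(A)+\tfrac12\mathcal S(A),\qquad \mathcal T(A)=\mathcal E(A)+\mathcal M(A).$$

The interaction between the particles is the symmetric bilinear form

$$\mathcal G(A,A')=\langle A',\mathcal AA\rangle-\langle F(A'),(\mathcal L-\lambda)F(A)\rangle.$$

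By (11)–(13),

$$\mathcal G(A,A')=\langle\Delta(\eta(A')),\mathcal AA\rangle-\sum w\,\frac{\operatorname{tr}(QA)\;u^TF(A')u}{b-1}. \tag{14}$$

We also use the simpler form

$$\mathcal G_0(A,A')=\langle\Delta(\operatorname{diag}A'),\mathcal AA\rangle-\sum w\,\frac{\operatorname{tr}(QA)\;u^TA'u}{b}. \tag{15}$$

This form is symmetric too, because it equals

$$\sum w\sum_{i\in B}\Big(A_{ii}-\frac{u^TAu}b\Big)\Big(A'_{ii}-\frac{u^TA'u}b\Big)-\lambda\sum_iA_{ii}A'_{ii}.$$

The following proposition, proved in Appendix C, says that changing the diagonal makes the unfavorable part of the interaction small.

**Proposition 4.** *Suppose all hyperedges have size at least $b_0\ge4$, and let $A$ be centered and symmetric.*

*(a) $\mathcal M(A)\le C\,\mathcal E(A)-2\,\mathcal G_0(A,A)$.*

*(b) Let $\varepsilon>0$, and let $b_0$ be sufficiently large in terms of $\varepsilon$ alone. Then there is a centered symmetric $A'$ with $F(A')=F(A)$ and*

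$$\mathcal G_0(A',A')\le\varepsilon\mathcal T(A),\qquad|\mathcal G(A',A')-\mathcal G_0(A',A')|\le\varepsilon\mathcal T(A).$$

*Proof of Theorem 1 for $(N-2,2)$.* Suppose $F\in S^{(N-2,2)}$ satisfies $\langle F,(\mathcal L-\lambda)F\rangle=-\theta<0$. Take any $A$ with $F(A)=F$, and let $A'$ be given by (b). Then

$$\theta+\mathcal E(A')=\mathcal G(A',A')\le2\varepsilon\mathcal T(A). \tag{16}$$

In particular $\mathcal G(A',A')>0$, so $\mathcal G_0(A',A')\ge-\varepsilon\mathcal T(A)$. Applying (a) to $A'$ gives $\mathcal T(A')\le C\varepsilon\mathcal T(A)$.

Fix an absolute $\varepsilon$ with $C\varepsilon\le1/2$. By iteration, $\mathcal T(A)$ can be made arbitrarily small subject to $F(A)=F$. This contradicts (16). ∎

## 5 Optimization of the Convergence Rate

A uniformly random permutation of $b$ qudits can be produced with $b-1$ random swaps, so we impose the budget $\sum w\,(b-1)\le D$. Throughout this section, all hyperedges have size at least $b_0$. By Corollary 2, the fastest quantum consensus is given, for every $d$, by the semidefinite program

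$$\max s\quad\text{subject to}\quad\sum wQ\succeq sI_0,\qquad\sum w\,(b-1)\le D,\qquad w_B\ge0.$$

### 5.1 Pairwise Balanced Designs

Taking traces shows that $s\le D/(N-1)$ on every hypergraph. Suppose each pair of vertices lies in exactly one hyperedge, where the hyperedges may have different sizes. By (1), $\sum_B bQ_B=NI_0$. Hence the optimum is

$$w_B=\frac{D\,|B|}{N(N-1)},\qquad\lambda_2=\frac D{N-1}.$$

### 5.2 Star Topology

Suppose $p\ge2$ hyperedges share a core of $c\ge1$ qudits, and each has $q\ge1$ qudits of its own. By symmetry and concavity of $\lambda_2$, equal weights are optimal. The slowest vectors are the differences of the indicators of two private parts, which gives

$$w=\frac D{p(c+q-1)},\qquad\lambda_2=\frac{cD}{p(c+q)(c+q-1)}.$$

## 6 Conclusions

When every hyperedge contains at least $b_0$ qudits, all nontrivial induced graphs of the network have the same spectral gap as the classical consensus. The optimal convergence rate is then independent of $d$. The size condition is used both in the symmetrization estimate of Appendix A and in the treatment of the partition $(N-2,2)$. We have not removed it.

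## Appendix A: Symmetric Multilinear Forms

Let $g$ be a symmetric $b$-linear form on $\mathbb C^K$ with $|g|\le1$ on unit vectors. Let $\phi,\psi_1,\dots,\psi_b$ be unit vectors. After multiplying the $\psi_i$ by phases, write $\psi_i=s_i\phi+\zeta_i$ with $s_i\ge0$ and $\zeta_i\perp\phi$. Put

$$v=\sum_i|\zeta_i|^2,\qquad m=\sum_is_i\zeta_i,\qquad G(\zeta)=g(\phi+\zeta,\dots,\phi+\zeta)\quad(\zeta\perp\phi).$$

Let $G_r$ be the part of $G$ of degree $r$, and let $\|G_r\|=\sup_{|\zeta|\le1}|G_r(\zeta)|$.

**Lemma A.** *We have*

$$|g(\psi)|\le e^{-v/2}\sum_{r\ge0}\|G_r\|\Big(\frac{C(rv+|m|^2)}{b^2}\Big)^{r/2}. \tag{A.1}$$

*Moreover, there is an absolute $c\in(0,1)$ such that the following hold.*

*(a) If $v+|m|^2\le cb$, then $|g(\psi)|\le2e^{-v/2}$.*

*(b) If $m=0$ and $v\le cb$, then $|g(\psi)|\le e^{-v/2}|G(0)|+Cv/\sqrt b$.*

*(c) For each $\varepsilon>0$ there are $v_0$ and $b_1$, depending only on $\varepsilon$, such that $|g(\psi)|\le\varepsilon$ whenever $b\ge b_1$ and $\min_\phi v\ge v_0$.*

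*Proof.* Let $E_r$ be the part of degree $r$ of $\prod_i(s_i+\zeta_i)$ in the symmetric algebra of $\phi^\perp$. Define $\|E_r\|_*$ as the infimum of $\sum\prod_j|\xi_j|$ over all expressions $E_r=\sum\xi_1\cdots\xi_r$. This norm is submultiplicative. By multilinearity and Banach's theorem,

$$|g(\psi)|\le\sum_r\binom br^{-1}\|G_r\|\,\|E_r\|_*.$$

As formal power series,

$$\prod_i(s_i+\zeta_i)=e^m\prod_i(s_i+\zeta_i)e^{-s_i\zeta_i},\qquad(s+\zeta)e^{-s\zeta}=s+\sum_{j\ge1}\frac{(-s)^{j-1}(j-s^2)}{j!}\,\zeta^j.$$

Give degree $j$ the weight $t^j$, and put $x=t|\zeta|$. The weighted norm of the last series is at most $s+x|\zeta|^2+x(e^x-1)$. Since $s\le1-|\zeta|^2/2-|\zeta|^4/8$ and $x|\zeta|^2\le2x^2+|\zeta|^4/8$, this is at most $e^{-|\zeta|^2/2+Cx^2}$. Hence

$$\sum_rt^r\|E_r\|_*\le\exp\big(t|m|-v/2+Ct^2v\big). \tag{A.2}$$

For $r\ge1$, choose $t^2=r^2/(rv+|m|^2)$ and use $\binom br\ge(b/r)^r$. Together with $E_0=\prod_i s_i\le e^{-v/2}$, this proves (A.1).

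Next, $|G(\zeta)|\le(1+|\zeta|^2)^{b/2}$, so Cauchy's estimate gives $\|G_r\|\le(eb/r)^{r/2}$. For $r\geq 1$, the $r$-th summand in (A.1) is therefore at most $(C(v+|m|^2)/b)^{r/2}$. This proves (a), and it proves (b) for $v\ge1$.

For $v\le1$, only the term $r=1$ needs a better bound. Since $E_0\ge1-v$, (A.2) with $t=1$ gives $\|E_1\|_*\le Cv$. This completes (b).

For (c), take $\phi$ minimizing $v$. It is a top eigenvector of $\sum_i\psi_i\psi_i^*$, so $m=0$. If $v\le cb$, use (a). Otherwise choose a set $B_1$ of $\lfloor cb/2\rfloor$ indices. By Banach's theorem, we can replace all $\psi_i$ with $i\in B_1$ by a single unit vector $\phi'$ without decreasing $|g|$.

The numbers $1-|\langle\phi',\psi_i\rangle|^2$ for $i\notin B_1$ have sum at least $cb/2$. Let $B_2$ index the $j$ largest of them. Regard $g$ as a form in the arguments $B_1\cup B_2$, and decompose these relative to $\phi'$. The new parameters satisfy $jc/2\le v'\le j$ and $|m'|\le j$. If $b$ is large in terms of $j$, part (a) gives $|g(\psi)|\le2e^{-jc/4}$. Choosing $j$ in terms of $\varepsilon$ proves (c). ∎

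## Appendix B: Matrix Estimates

We use three elementary facts.

First, the commutator $[Q,\cdot]$ obeys the Leibniz rule.

Second, if $A$ is symmetric with eigenvalues $\alpha_a$, then in an eigenbasis of $A$,

$$\|[Q,f(A)]\|^2=\sum_{a,a'}Q_{aa'}^2\,\big(f(\alpha_a)-f(\alpha_{a'})\big)^2. \tag{B.1}$$

Third,

$$|\operatorname{tr}(QX_1X_2)-\operatorname{tr}(QX_1QX_2)|\le\|[Q,X_1]\|\,\|[Q,X_2]\|. \tag{B.2}$$

Consequently, $X_1$ and $X_2$ may be interchanged in $\operatorname{tr}(QX_1X_2)$ at twice this cost.

**Lemma B1.** *For centered $W$ and $h\in\mathbb R^N$,*

$$|\langle\Delta(h),\mathcal A(WW^T)\rangle|\le\|h\|_\infty\big(\mathcal N(W)+\mathcal S(W)\big)+2\sum w\,b^{-1/2}\,|Qh|\,|W^Tu|\,\|[Q,W]\|.$$

*Proof.* Put $W_1=QW\Pi$ and $W_2=\Pi WQ$, so that $\|W_1\|^2+\|W_2\|^2=\|[Q,W]\|^2$. Expanding,

$$\mathcal A(WW^T)=W\tilde LW^T+\sum w\,\big(W_1W_1^T-W_2W_2^T+W_1W^T\Pi+\Pi WW_1^T\big).$$

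Pair this with $\Delta(h)$. For the first three terms, use $\tilde L\succeq0$ and $\|\Delta(h)\|_{op}\le\|h\|_\infty$. By (11), each of the last two contributes $b^{-1/2}(Qh)^TW_1W^Tu$. ∎

**Lemma B2.** *Let $1/b_0\le\nu\le1$. Let $Y,\hat X,Z$ be centered with operator norm at most one, with $\hat X$ and $Z$ symmetric. Suppose that $Y=Y\hat X$ and that $(YY^T)_{ii}\le4\nu$ for all $i$. Put*

$$\Psi(Z)=\sum w\Big(\frac{u^TZu}b\operatorname{tr}(QYY^T)-\delta\operatorname{tr}(QZYY^T)\Big).$$

*Then for $0<\varepsilon\le1$,*

$$|\Psi(Z)|\le\varepsilon\mathcal M(\hat X)+C_\varepsilon\,\nu\,\mathcal R,\qquad\text{where }\ \mathcal R=\mathcal N(\hat X)+\mathcal S(Y)+\mathcal S(Z).$$

*Proof.* The functional $\Psi$ is linear, and $\Psi(I_0)=0$ by (11). By considering $(I_0\pm Z)/2$, it suffices to bound $\Psi(Z)$ from below when $Z\succeq0$. Put

$$J=Y^TZY,\qquad W=ZY(\varepsilon+J)^{-1/2},\qquad A=WW^T,\qquad A'=YY^T.$$

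Then $0\preceq A\preceq Z$. We can also write $W=Z^{1/2}(\varepsilon+Z^{1/2}A'Z^{1/2})^{-1/2}Z^{1/2}Y\hat X$, so $\mathcal N(W)\le C_\varepsilon\mathcal N(\hat X)$. The Leibniz rule and (B.1) give $\mathcal S(W)\le C_\varepsilon\mathcal R$.

Let $h=\operatorname{diag}A'$. Splitting $\mathbb R^B$ into the constants and the range of $Q$ gives the identities

$$\sum_{i,j\in B}A_{ij}A'_{ij}=\operatorname{tr}(QAQA')+2\langle QAu,QA'u\rangle+(u^TAu)(u^TA'u),$$

$$\sum_{i\in B}h_i=\operatorname{tr}(QA')+u^TA'u.$$

By these identities, (3) and Schur's product theorem,

$$
\begin{aligned}
0\le\operatorname{tr}\tilde L(A\circ A')={}&\langle\Delta(h),\mathcal AA\rangle+\frac\lambda N\langle A,A'\rangle\\
&+\sum\frac wb\Big(u^TAu\operatorname{tr}(QA')-\operatorname{tr}(QAQA')-2\langle QAu,QA'u\rangle\Big).
\end{aligned}
$$

Again by (3), $\lambda\langle A,A'\rangle\le\sum w\operatorname{tr}(QW^TA'W)$. Use (B.2) to replace both $\operatorname{tr}(QW^TA'W)$ and $\operatorname{tr}(QAQA')$ by $\operatorname{tr}(QAA')$. Note also that $|QAu|\le\|[Q,A]\|$, and likewise for $A'$. Since $1/N\le1/b\le\nu$, we obtain

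$$\Psi(A)\ge-\langle\Delta(h),\mathcal AA\rangle-C_\varepsilon\nu\mathcal R.$$

The rows $Y_i$ of $Y$ satisfy $|h_i-h_j|\le4\sqrt\nu\,|Y_i-Y_j|$. By (1),

$$|Qh|\le4\sqrt\nu\,\|QY\|\le4\sqrt\nu\,\big(\|\hat XQ\|+\|[Q,Y]\|\big).$$

Lemma B1, with $|W^Tu|\le\sqrt{b\delta}$, and Young's inequality now give

$$\Psi(A)\ge-\varepsilon\mathcal M(\hat X)-C_\varepsilon\nu\mathcal R.$$

Finally, $u^T(Z-A)u\ge0$. The matrix $U=Y^T(Z-A)Y=\varepsilon J(\varepsilon+J)^{-1}$ satisfies $U=\hat XU\hat X$ and $\|U\|_{op}\le\varepsilon$. So $\operatorname{tr}(QU)\le\varepsilon\|\hat XQ\|^2$. By (B.2),

$$\Psi(Z-A)\ge-\varepsilon\mathcal M(\hat X)-C_\varepsilon\nu\mathcal R.$$

Add the last two bounds and rescale $\varepsilon$. ∎

## Appendix C: Proof of Proposition 4

Fix $A$, and abbreviate $\mathcal M=\mathcal M(A)$ and $\mathcal E=\mathcal E(A)$. Fix a threshold $\nu\in[2b_0^{-1/2},1]$.

### C.1 Dyadic Decomposition

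Let $\tau$ and $\sigma$ range over $\{\pm2^j:j\in\mathbb Z\}$. Put $\chi(x)=\sqrt x\,|\sin(\frac\pi2\log_2x)|$ on $[\frac14,1]$, and $\chi=0$ elsewhere. Then $\sum_\tau\tau\chi(x/\tau)^2=x$. Fix a Lipschitz function $0\le\hat\chi\le1$ that equals one on $[\frac14,1]$ and is supported in $[\frac18,2]$.

Let $E_\tau$ be the spectral projection of $A$ for eigenvalues of modulus at least $|\tau|/4$. Define

$$X_\tau=\chi(A/\tau),\qquad\hat X_\tau=\hat\chi(A/\tau),\qquad\ell_{\tau,i}=(X_\tau^2)_{ii},\qquad H_\tau=\{i:(E_\tau)_{ii}>\nu\}.$$

Note that $\ell_{\tau,i}\le(E_\tau)_{ii}$. At each scale we remove the diagonal on $H_\tau$:

$$A_\tau=X_\tau^2-\Delta(\ell_\tau\mathbf 1_{H_\tau}),\qquad A'=\sum_\tau\tau A_\tau.$$

Only finitely many $A_\tau$ are nonzero, each has operator norm at most one, and $F(A')=F(A)$.

For a hyperedge $B$, let $r_\tau=|B\cap H_\tau|$ and $R_\tau=QX_\tau^2Q$. Let $\Theta_\tau$ be the diagonal projection onto the complement of $H_\tau$, and put $\Gamma_\tau=\Theta_\tau R_\tau\Theta_\tau$. Finally put

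$$m_\tau=\mathcal M(\hat X_\tau),\qquad a_\tau=\mathcal N(\hat X_\tau)+\mathcal S(X_\tau),\qquad z_\tau=\nu\sum w\,\delta\,r_\tau,\qquad\mathcal Z=\sum_\tau\tau^2z_\tau.$$

We will show that, for every $\varepsilon>0$,

$$\Big|\mathcal G_0(A',A')+\sum w\,\delta\,\Big\|\sum_\tau\tau\Gamma_\tau\Big\|^2\Big|\le\varepsilon\mathcal M+C_\varepsilon(\nu\mathcal E+\mathcal Z), \tag{C.1}$$

$$|\mathcal G(A',A')-\mathcal G_0(A',A')|\le C\sqrt\nu\,(\mathcal M+\mathcal E)+C\mathcal Z. \tag{C.2}$$

We first record some simple bounds. The dyadic cutoffs have bounded overlap, so by (B.1),

$$\sum_\tau\tau^2m_\tau\le C\mathcal M,\qquad\sum_\tau\tau^2\|[Q,X_\tau]\|^2\le C\|[Q,A]\|^2,\qquad\sum_\tau\tau^2a_\tau\le C\mathcal E. \tag{C.3}$$

For $i\in B$ we have $|Qe_i-e_i|=b^{-1/2}\le\nu/2$. Therefore $|(R_\tau)_{ii}-\ell_{\tau,i}|\le\nu$, and

$$(\Gamma_\tau)_{ii}\le2\nu,\qquad0\le\operatorname{tr}\Gamma_\tau\le\|\hat X_\tau Q\|^2,\qquad|\operatorname{tr}(QA_\tau)-\operatorname{tr}\Gamma_\tau|\le2\nu r_\tau. \tag{C.4}$$

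For the same reason,

$$|E_\tau Qe_i|^2\ge\tfrac14(E_\tau)_{ii}\qquad\text{for } i\in B\cap H_\tau. \tag{C.5}$$

Up to an additive constant of modulus at most $1/N$, the entry $(A_\tau)_{ii}$ equals $\ell_{\tau,i}$ off $H_\tau$ and $2\ell_{\tau,i}/N$ on $H_\tau$. Hence

$$\|\operatorname{diag}A_\tau\|_\infty+\|\eta(A_\tau)\|_\infty\le C\nu. \tag{C.6}$$

Let $c_{\tau\sigma}$ equal $2$, $1$ or $0$ according as $|\sigma|<|\tau|$, $|\sigma|=|\tau|$ or $|\sigma|>|\tau|$. By symmetry,

$$\mathcal G_0(A',A')=\sum_{\tau,\sigma}c_{\tau\sigma}\,\tau\sigma\,\mathcal G_0(A_\tau,A_\sigma),$$

and likewise for $\mathcal G$. We insert (14) and (15) and treat their two terms separately.

### C.2 The First Terms

In $\mathcal G_0$, the first terms add up to $\sum_\tau\tau\langle\Delta(h^\tau),\mathcal AA_\tau\rangle$, where $h^\tau=\sum_\sigma c_{\tau\sigma}\sigma\operatorname{diag}A_\sigma$. In $\mathcal G$, the vector $\operatorname{diag}A_\sigma$ is replaced by $\eta(A_\sigma)$. We claim that in both cases

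$$\|h^\tau\|_\infty\le C\nu|\tau|,\qquad|Qh^\tau|\le C\sqrt\nu\,\|AQ\|. \tag{C.7}$$

The first bound follows from (C.6). By (12), it suffices to prove the second for $\mathcal G_0$.

Let $t_i=\max\{|\sigma|:i\in H_\sigma\}$, with $t_i=0$ if there is no such $\sigma$. By (C.5), $\nu t_i^2\le C|AQe_i|^2$ for $i\in B$. Fix $i,j\in B$. The scales at which $i$ or $j$ lies in $H_\sigma$ contribute at most $C\nu(t_i+t_j)$ to $|h^\tau_i-h^\tau_j|$. The remaining scales contribute at most

$$2\sum_{\sigma:\ i,j\notin H_\sigma}\big(\sqrt{\ell_{\sigma,i}}+\sqrt{\ell_{\sigma,j}}\big)\,|\sigma|\,|X_\sigma(e_i-e_j)|\le C\sqrt\nu\,|A(e_i-e_j)|.$$

Here we used the Cauchy–Schwarz inequality and $\sum_{\sigma:\,i\notin H_\sigma}\ell_{\sigma,i}\le C\nu$. The latter holds because $\sum_{|\sigma|\ge|\sigma_0|}X_\sigma^2\preceq CE_{\sigma_0}$ for each $\sigma_0$. Now (1) gives (C.7).

Apply Lemma B1 with $W=X_\tau$. Using (C.3), (C.7), the bound $\sum_\tau|X_\tau u|^2\le Cb\delta$ and the Cauchy–Schwarz inequality, we get

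$$\sum_\tau|\tau|\,|\langle\Delta(h^\tau),\mathcal AX_\tau^2\rangle|\le C\nu\mathcal E+C\sqrt{\nu\mathcal M\mathcal E}.$$

To treat the removed diagonal, put $d_i=\sum_{B\ni i}w_B-\lambda$. Then $(1-1/N)d_i=\tilde L_{ii}+\sum_{B\ni i}w_B\delta\ge0$. Let $f=I_0e_i$ and $W=ff^T/|f|$, so that $WW^T=\Delta(e_i)$ and $\mathcal N(W)=\tilde L_{ii}$. If $i\notin B$, then $[Q,W]=0$. If $i\in B$, then $\|[Q,W]\|^2\le2\delta$ and $|W^Tu|\le\sqrt\delta$. Lemma B1 therefore gives, for every $h$,

$$|\langle\Delta(h),\mathcal A\Delta(e_i)\rangle|\le C\|h\|_\infty d_i.$$

A further application of Lemma B1, with $h=\mathbf 1_{H_\tau}$, gives

$$\sum_{i\in H_\tau}\ell_{\tau,i}\,d_i=\langle\Delta(\mathbf 1_{H_\tau}),\mathcal AX_\tau^2\rangle+\sum w\,r_\tau\frac{|X_\tau u|^2}b\le C(a_\tau+z_\tau/\nu).$$

Combining these estimates, the first terms of either form have total modulus at most

$$C\big(\nu\mathcal E+\sqrt{\nu\mathcal M\mathcal E}+\mathcal Z\big). \tag{C.8}$$

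### C.3 The Second Terms

By (C.6), $|u^T(A_\sigma-F(A_\sigma))u|\le C\nu b\delta$. So the second terms of $\mathcal G(A_\tau,A_\sigma)$ and $\mathcal G_0(A_\tau,A_\sigma)$ differ by at most

$$C\nu\sum w\,\delta\,|\operatorname{tr}(QA_\tau)|\le C\nu(m_\tau+z_\tau).$$

Together with (C.3) and (C.8), this proves (C.2).

For (C.1), it remains to bound $\sum_{\tau,\sigma} c_{\tau\sigma}\tau\sigma D_{\tau\sigma}$, where

$$D_{\tau\sigma}=\sum w\Big(\frac{\operatorname{tr}(QA_\tau)\;u^TA_\sigma u}b-\delta\,\langle\Gamma_\tau,\Gamma_\sigma\rangle\Big).$$

By (C.4),

$$|D_{\tau\sigma}|\le C(m_\tau+z_\tau). \tag{C.9}$$

We claim also that, for every $\varepsilon'>0$,

$$|D_{\tau\sigma}|\le\varepsilon'(m_\tau+m_\sigma)+C_{\varepsilon'}(\nu a_\tau+\nu a_\sigma+z_\tau+z_\sigma). \tag{C.10}$$

Apply Lemma B2 with $Y=I_0\Theta_\tau X_\tau$, $\hat X=\hat X_\tau$ and $Z=A_\sigma$. The rows of $Y$ have norm at most $\sqrt\nu+N^{-1/2}\le2\sqrt\nu$. By (11),

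$$\nu\mathcal S(Y)\le C(\nu a_\tau+z_\tau),\qquad\nu\mathcal S(Z)\le C(\nu a_\sigma+z_\sigma).$$

So $\Psi(Z)$ obeys a bound of the form (C.10). We pass from $\Psi(Z)$ to $D_{\tau\sigma}$ by three replacements.

First, replace $\operatorname{tr}(QZYY^T)$ by $\langle QZQ,QYY^TQ\rangle$. By (B.2) and $\delta\le\nu$, this costs at most $\nu(\mathcal S(Y)+\mathcal S(Z))$.

Second, replace $QYY^TQ$ by $\Gamma_\tau$ in both terms of $\Psi$. We have

$$\|QY-\Theta_\tau QX_\tau\|\le\|[Q,\Theta_\tau]\|\le\sqrt{2r_\tau/b}\le\nu\sqrt{r_\tau}.$$

So the trace norm of $QYY^TQ-\Gamma_\tau$ is at most $C(\nu\sqrt{r_\tau}\,\|\hat X_\tau Q\|+\nu^2r_\tau)$. The cost is at most $C(\sqrt{z_\tau m_\tau}+z_\tau)$.

Third, replace $QZQ$ by $\Gamma_\sigma$ in $\langle QZQ,\Gamma_\tau\rangle$. The difference of these two matrices is

$$(I-\Theta_\sigma)R_\sigma+\Theta_\sigma R_\sigma(I-\Theta_\sigma)-Q\operatorname{diag}(\ell_\sigma\mathbf 1_{H_\sigma})Q.$$

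Since $0\preceq\Gamma_\tau\preceq I$, (C.4) shows that each row of $\Gamma_\tau$ has squared norm at most $2\nu$. It also shows that $\langle Qe_i,\Gamma_\tau Qe_i\rangle\le C\nu$. Pairing the difference with $\Gamma_\tau$ therefore gives at most $C(\sqrt{\nu r_\sigma}\,\|\hat X_\sigma Q\|+\nu r_\sigma)$ in modulus. The cost is at most $C(\sqrt{z_\sigma m_\sigma}+z_\sigma)$.

Young's inequality now gives (C.10).

Use (C.9) when $|\sigma|<2^{-\Lambda}|\tau|$, and (C.10) otherwise. By (C.3),

$$\Big|\sum_{\tau,\sigma} c_{\tau\sigma}\tau\sigma D_{\tau\sigma}\Big|\le C2^{-\Lambda}(\mathcal M+\mathcal Z)+C2^\Lambda\big(\varepsilon'\mathcal M+C_{\varepsilon'}(\nu\mathcal E+\mathcal Z)\big).$$

Choose first $\Lambda$ and then $\varepsilon'$ in terms of $\varepsilon$. Together with (C.8), this proves (C.1).

### C.4 Choice of the Threshold

For part (a), take $\nu=1$. Then every $H_\tau$ is empty, so $\mathcal Z=0$, $A'=A$ and $\sum_\tau\tau\Gamma_\tau=QAQ$. Since $\sum w\,\delta\,\|QAQ\|^2\ge\mathcal M-\mathcal E$, part (a) follows from (C.1) with $\varepsilon=1/2$.

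For part (b), let $J$ be a positive integer and suppose $b_0\ge4\cdot2^{4J}$. Then each $\nu=2^{-j}$ with $J\le j\le2J$ is an admissible threshold. For $i\in B$, (C.5) gives

$$\sum_{j=J}^{2J}2^{-j}\,\mathbf 1\{(E_\tau)_{ii}>2^{-j}\}\le8\,|E_\tau Qe_i|^2.$$

Moreover $\sum_\tau\tau^2E_\tau\preceq CA^2$. So the values of $\mathcal Z$ at these thresholds have sum at most $C\mathcal M$, and one of them satisfies $\mathcal Z\le C\mathcal M/J$.

For that threshold, (C.1) with $\varepsilon/2$ and (C.2) give

$$\mathcal G_0(A',A')\le\Big(\frac\varepsilon2+C_\varepsilon\big(2^{-J}+J^{-1}\big)\Big)\mathcal T(A),$$

$$|\mathcal G(A',A')-\mathcal G_0(A',A')|\le C\big(2^{-J/2}+J^{-1}\big)\mathcal T(A).$$

Taking $J$ large in terms of $\varepsilon$ proves (b). ∎
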